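\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,a4}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\Em}{\mathbb E}
\newcommand{\Pm}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Nor}{\mathsf N}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\vol}{\mathop{\rm vol}}
\newcommand{\J}{\mathcal J}
\newcommand{\h}{\mathsf h}
\newcommand{\sC}{\mathscr C}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\Box$}

\title{The Normal Law Under Many Linear Restrictions:\\ Exact Exponential Rates for Delocalized Constraints via Covariance Tilting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the probability $\ell$ that a high-dimensional standard normal vector satisfies $m$ linear inequalities. For every strictly feasible system we bound $\ln\ell$ on both sides by means of a convex program that tilts the mean and the covariance. The bounds agree to first order when the program is feasible with a margin, the most violated constraint is delocalized in a moment sense, and $\ln m$ is below the square root of an effective dimension by a logarithmic factor. The optimal tilt then also describes the truncated law. We deduce the exact lower-tail rate function of the injective norm of a Gaussian tensor of order at least three, and the volume radius of the corresponding unit ball. We also find the lower-tail rate functions of finite Ising mixed $p$-spin models at all temperatures, in each range of levels governed by an interaction of order at least three. The formula is false for the operator norm of a matrix, and the Sherrington--Kirkpatrick model is not covered.
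\end{abstract}

\section{Introduction}

In the 1850s Schl\"afli studied the volume of a spherical simplex, which is a normal orthant probability in another guise. He found a simple differential equation for it, but no simple formula. This article shows that a simple formula can appear, on the logarithmic scale, when the number of faces is very large.

We consider the truncated normal density and its normalizing constant,
\begin{equation}\label{prob}
f(z)=\frac{\phi(z)}{\ell}\,\mathbb I\{z\in\sC\},\qquad
\sC=\{z\in\R^d:\ a_j^\top z\le u_j,\ j=1,\dots,m\},\qquad \ell=\Pm(Z\in\sC),
\end{equation}
where $Z\sim\Nor(0,I)$ has density $\phi$ and the rows are scaled so that $\|a_j\|\le1$. A two-sided restriction counts as two rows. Problems with $m\gg d$ arise in simultaneous inference and scan statistics, and whenever one asks how likely the maximum of a Gaussian field is to be unusually small.

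For $m\le d$, Botev (2017) improves the sequential estimator of Genz (1992) by a shift of the mean that solves a saddle-point problem. He obtains a deterministic upper bound and a variational lower bound for $\ell$, both asymptotically exact in a tail regime with $d$ fixed. He also observes that the guarantees are lost as $d\to\infty$. This leaves two questions. Which change of measure describes the truncated law in high dimensions? Does a saddle point still give the size of $\ell$?

The general high-dimensional results that we know do not give a sharp exponent for such problems. Paouris and Valettas (2018) bound the lower tail of a convex function through its variance, and Mourtada (2026) gives general two-sided estimates of small ball probabilities. Bilyk, Neumayer and Ullrich (2026) and Wengiel (2026) obtain the sharp order of the exponent for the Brownian sheet. The theory of nonlinear large deviations (Chatterjee and Dembo, 2016; Eldan, 2018) gives exact exponents for events explained by exponential tilts, that is, by shifts of the mean. A shift, however, cannot make a symmetric convex set more likely. For spin glasses, exact rates are known in the upper tail (Huang and Sellke, 2023; Chen et al., 2026). The exact lower-tail rates that we know at speeds above the number of spins rest on explicit eigenvalue densities (Dean and Majumdar, 2006).

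Our answer is to tilt the covariance as well as the mean. Among the normal laws under which the \emph{expected} largest violation is at most zero, take the one closest to $\Nor(0,I)$ in relative entropy. Theorem~\ref{finite} compares this entropy with $\ln(1/\ell)$ for every strictly feasible system. Theorem~\ref{exact} shows that the two are asymptotically equal under a margin condition, a delocalization condition and an upper limit on $m$.

If the rows form an orbit of an irreducible group, these conditions can be checked directly (Theorem~\ref{orbit}). The conclusion is then that, for fixed $0<\theta<1$,
\begin{equation}\label{headline}
\frac1d\ln\Pm\Big(\max_ja_j^\top Z\le\theta\,\Em\max_ja_j^\top Z\Big)\longrightarrow-\h(\theta),
\qquad \h(\theta)=\frac{\theta^2-1}{2}-\ln\theta .
\end{equation}
This is the rate of the event $\|Z\|\le\theta\sqrt d$. The geometry of the constraints enters only through the expected maximum, and the proof never needs to compute it. The method therefore applies to models with replica symmetry breaking (Theorem~\ref{spin}).

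The upper bound on $\ell$ is the hard direction, because it must exclude every non-Gaussian way of meeting the constraints. We use Lagrange multipliers that depend on $Z$. They are the soft-maximum weights of a noisy copy of $Z$. The stationarity equations cancel the constant and linear parts of the resulting force, and the noise damps its Hermite components of high degree. The remaining components are controlled by inner products of constraints selected in two \emph{independent} experiments.

Several ingredients come from elsewhere. The stationarity equations are those of Gaussian variational inference (Opper and Archambeau, 2009), which Katsevich and Rigollet (2024) analyze by Hermite expansion. Lacker, Mukherjee and Yeung (2024) bound a variational gap by the residual of a gradient. Linearization by damping Hermite components underlies Pisier's $K$-convexity estimate (Pisier, 1989). Expanding Gibbs averages in replicas is the method of Chatterjee (2014), and overlap moments drive the low-degree method (Kunisky, Wein and Bandeira, 2019). As far as we know, their combination in Proposition~\ref{key} and the exact rates derived from it are new. Our results concern $\ln\ell$; we claim no relative error bound for $\ell$ itself.

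\section{Background on Gaussian Tilting}

For $\mu\in\R^d$ and a symmetric matrix $S\succ0$, let
\[
D(\mu,S)=\KL\big(\Nor(\mu,S^2)\,\|\,\Nor(0,I)\big)=\tfrac12\big(\|\mu\|^2+\tr S^2-d\big)-\ln\det S .
\]
This function is $1$-strongly convex, with the Frobenius norm on $S$, and its sublevel sets are compact. Note that $D(0,sI)=d\,\h(s)$. We call $(\mu,S)$ \emph{admissible} if $0\prec S\preceq I$.

We use two standard facts. First, a $1$-Lipschitz function of $Z$ exceeds its mean by $\delta$ with probability at most $e^{-\delta^2/2}$. Second, suppose that $P$ has density $e^{-U}$, where $U(x)-\|x\|^2/2$ is convex and may take the value $+\infty$. Then the quadratic Wasserstein distance satisfies
\begin{equation}\label{T2}
W_2^2(Q,P)\le2\,\KL(Q\|P)\qquad\text{for every law }Q
\end{equation}
(Talagrand, 1996; Bobkov and Ledoux, 2000; Cordero-Erausquin, 2002). The two lemmas below are routine consequences. All proofs are in the appendix.

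\subsection{Lower Bounds via Change of Measure}

\begin{lemma}[Entropy Lower Bound]\label{lower}
Let $\sC$ be closed and convex with $\ell>0$. Let $g=\Nor(\mu,S^2)$ be admissible, and put $p=g(\sC)$ and $B=(D(\mu,S)+\ln2)/p$. Then
\[
\ln(1/\ell)\le B,\qquad W_2(f,g)\le\sqrt{2(B+\ln\ell)}+\sqrt{2\ln(1/p)} .
\]
\end{lemma}

\subsection{Upper Bounds via Random Multipliers}

The next bound is a form of the functional Urysohn inequality (compare Klartag and Milman, 2005).

\begin{lemma}[Dual Upper Bound]\label{dual}
Let $V:\R^d\to(-\infty,\infty]$ be measurable. Suppose that $V(x)\ge\tau(z)^\top x-c(z)$ for all $x,z$, where $\Em\|\tau(Z)\|^2$ and $\Em|c(Z)|$ are finite. Then, for every $S\succ0$,
\[
\ln\Em e^{-V(Z)}\le\Em c(Z)+\tfrac12\Em\|S^{-1}Z-\tau(Z)\|^2+\ln\det S-\tfrac d2 .
\]
\end{lemma}

Every nonlinear part of $\tau$ adds to the quadratic term. The task is thus to find multipliers whose resultant $\tau$ is almost affine.

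\section{Minimax Tilting of the Covariance}

Let $M(x)=\max_j(a_j^\top x-u_j)$, and assume strict feasibility: $M(x)<0$ for some $x$. Define
\begin{equation}\label{program}
\J(s)=\min\big\{D(\mu,S):\ (\mu,S)\text{ admissible},\ \Em M(\mu+SZ)\le s\big\},
\end{equation}
with $\min\emptyset=\infty$. The objective and the constraint are convex in $(\mu,S)$. Hence $\J$ is convex and nonincreasing, and it is finite on a neighbourhood of $[0,\infty)$. For $s\ge0$ let $-\omega_s$ be its right derivative at $s$. The supporting line at $s$ gives
\begin{equation}\label{saddle}
D(\mu,S)+\omega_s\big(\Em M(\mu+SZ)-s\big)\ge\J(s)\qquad\text{for all admissible }(\mu,S).
\end{equation}
Thus $\omega_s$ and the minimizer of \eqref{program} form a saddle point of the Lagrangian.

To construct the multipliers we soften the maximum. It is useful to allow infinitely many constraints. Let $\nu$ be a probability measure on a compact set of pairs $(a,u)$ with $\|a\|\le1$. For $\beta>0$ put
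\[
F(x)=\frac1\beta\ln\int e^{\beta(a^\top x-u)}\,d\nu,\qquad
dp_x=e^{\beta(a^\top x-u-F(x))}\,d\nu .
\]
The function $F$ is convex and $1$-Lipschitz. It is at most zero wherever all the constraints hold, so that
\begin{equation}\label{chernoff}
\ell\le\Pm(F(Z)\le0)\le\Em e^{-\omega F(Z)},\qquad\omega\ge0 .
\end{equation}

\begin{lemma}[Soft Tilt]\label{soft}
Let $\omega\ge0$, $0<\eps<1$ and $\varrho=1-\eps$. The function $D(\mu,S)+\omega\,\Em F(\mu+\varrho SZ)$ has a unique minimizer $(\hat\mu,\hat S)$ over $\mu\in\R^d$, $S\succ0$. With $X=\hat\mu+\varrho\hat SZ$,
\begin{equation}\label{station}
\hat\mu=-\omega\,\Em\nabla F(X),\qquad \hat S^{-2}=I+\omega\varrho^2\,\Em\nabla^2F(X).
\end{equation}
In particular, $(\hat\mu,\hat S)$ is admissible.
\end{lemma}

Let $\pi=\Em p_X$ be the law of the constraint that the soft maximum selects. Draw $a,a'$ independently from $\pi$. Writing $\|Y\|_r=(\Em|Y|^r)^{1/r}$, define
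\begin{equation}\label{remainder}
\begin{split}
\chi_r&=\max\big\{\|a^\top a'\|_r,\ \|a^\top\hat S^2a'\|_r\big\},\\
R&=\inf_{Q\ge2}\Big\{e^{-2\eps Q}+\sum_{q=2}^Q(4\beta^2)^q\,q!\,\chi_{q+1}^{q+1}\Big\}.
\end{split}
\end{equation}
The following inequality is the core of the article.

\begin{proposition}[Linearization of the Multipliers]\label{key}
In the setting of Lemma~\ref{soft},
\[
\ln\Em e^{-\omega F(Z)}\le-D(\hat\mu,\hat S)-\omega\,\Em F(X)+\tfrac12\omega^2R .
\]
\end{proposition}

The remainder involves only the averaged law $\pi$. Nothing needs to be known about the random measure $p_X$, which can be very complicated.

\paragraph{Size of the Remainder.}
Independent random unit vectors in $\R^n$ have an inner product of order $n^{-1/2}$. We call $\pi$ \emph{delocalized in effective dimension $n$} if, for some constants $K>0$ and $\alpha\ge0$,
\begin{equation}\label{deloc}
\chi_r\le Kr^\alpha n^{-1/2}\qquad\text{for all integers }3\le r\le(\ln n)^2 .
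\end{equation}
This condition allows pairs of almost parallel rows, provided that they are rare under $\pi\otimes\pi$.

\begin{lemma}\label{small}
Fix $\eps,K,\alpha$ and let $n\to\infty$. Suppose that \eqref{deloc} holds and that $\beta^2=O(L)$, where $L\ge1$ and $L(\ln n)^{1+\alpha}=o(\sqrt n)$. Then $R=O(L^2n^{-3/2})$.
\end{lemma}

\section{Theoretical Properties of Covariance Tilting}

We begin with a bound that holds in every dimension.

\begin{theorem}[Two-Sided Bound]\label{finite}
Let \eqref{prob} be strictly feasible, with $L=\ln m\ge1$. Let $0<\eps<1$ and $\delta=3\eps\sqrt L$. Define $R$ by \eqref{remainder}, with $\nu$ uniform on the $m$ constraints, $\beta=\sqrt L/\eps$ and $\omega=\omega_\delta$. Then
\[
\J(\delta)-\frac{\J(0)^2}{2\delta^2}\,R\ \le\ \ln\frac1\ell\ \le\ \frac{\J(-\delta)+\ln2}{1-e^{-\delta^2/2}} .
\]
\end{theorem}

The main result gives conditions under which the two sides meet. It assumes no symmetry.

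\begin{theorem}[Exact Exponential Rate]\label{exact}
Consider a sequence of strictly feasible problems \eqref{prob} with $L=\ln m\to\infty$ and $\J(0)\to\infty$. Suppose that there are constants $c,C>0$, $\alpha\ge0$ and numbers $n\ge c\J(0)$ such that:
\begin{enumerate}
\item[(a)] $\J(-c\sqrt L)\le C\J(0)$;
\item[(b)] $L(\ln n)^{1+\alpha}=o(\sqrt n)$;
\item[(c)] for each fixed $\eps$, the tilt in Theorem~\ref{finite} satisfies \eqref{deloc} with some $K=K(\eps)$.
\end{enumerate}
Let $(\mu^*,S^*)$ attain $\J(0)$. Then
\[
\frac{\ln(1/\ell)}{\J(0)}\to1,\qquad W_2^2\big(f,\Nor(\mu^*,S^{*2})\big)=o(\J(0)).
\]
\end{theorem}

Condition (c) refers to the solution of an optimization problem. In the presence of symmetry it becomes a condition on the rows alone.

\begin{theorem}[Symmetric Constraints]\label{orbit}
Let $\mathscr T$ be the orbit of a unit vector under a closed subgroup of $O(d)$ that acts irreducibly, and let $\nu_0$ be its invariant probability measure. Put $M_0(x)=\max_{a\in\mathscr T}a^\top x$ and $w=\Em M_0(Z)$. Suppose that, as $d\to\infty$, there are constants $c,K>0$, $\alpha\ge0$ and numbers $L\to\infty$ such that:
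\begin{enumerate}
\item[(a)] $w\ge c\sqrt L$, and $\nu_0\{a:a^\top x\ge(1-\eta)M_0(x)\}\ge\eta^L$ for all $x$ and $0<\eta\le\frac12$;
\item[(b)] $L(\ln d)^{1+\alpha}=o(\sqrt d)$;
\item[(c)] independent $a,a'\sim\nu_0$ satisfy $\|a^\top a'\|_r\le Kr^\alpha d^{-1/2}$ for integers $3\le r\le(\ln d)^2$.
\end{enumerate}
Then, for each fixed $0<\theta<1$,
\[
\frac1d\ln\Pm\big(M_0(Z)\le\theta w\big)\to-\h(\theta).
\]
Moreover, the law $f$ of $Z$ given this event satisfies $W_2^2(f,\Nor(0,\theta^2I))=o(d)$.
\end{theorem}

By irreducibility $\nu_0$ has mean zero, so $M_0\ge0$. For an orbit of $m$ points, the second part of (a) therefore holds with $L=\log_2m$.

\section{Examples and Applications}

The examples are analytic; we report no simulations.

\subsection{Structured Families of Contrasts}

\paragraph{Example I (two-way scan).}
Let $Z$ be an $N\times N$ array, so that $d=N^2$. Take the contrasts $a=xy^\top/k$, where $x,y\in\{0,\pm1\}^N$ each have $k$ nonzero entries, and $\sqrt N\le k\le N^{1-c}$ for a fixed $c>0$. They form an orbit under signed permutations of the rows and columns, which act irreducibly.

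Here $L=\log_2m=O(k\ln(N/k))$, so (b) holds. Fixing $y$ and optimizing over $x$ shows that $w\sqrt k$ is at least the expected sum of the $k$ largest of $N$ absolute standard normals. This sum has order $k\ln^{1/2}(N/k)$, which gives (a).

For (c), note that $x^\top x'$ is a sum of $Y$ independent signs, where $Y$ is hypergeometric with mean $\lambda=k^2/N\ge1$. The factorial moments of $Y$ are at most those of a Poisson variable with mean $\lambda$, so $\|Y\|_r\le\lambda+r$. Khintchine's inequality gives $\|x^\top x'\|_r^2\le r(\lambda+r)\le2r^2\lambda$. Hence $\|a^\top a'\|_r\le2r^2/N$, and \eqref{headline} holds for this scan statistic.

\paragraph{Example II (multi-way arrays).}
Let $Z$ be an array of order $p$ and side $N$, so that $d=N^p$. Its injective norm is
\[
\|Z\|_{\rm inj}=\max\{\langle Z,x_1\otimes\dots\otimes x_p\rangle:\ \|x_1\|=\dots=\|x_p\|=1\}.
\]

\begin{corollary}[Gaussian Tensors]\label{tensor}
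Fix $p\ge3$. Let $w=\Em\|Z\|_{\rm inj}$ and let $\mathscr B$ be the unit ball of the injective norm. As $N\to\infty$, for each fixed $0<\theta<1$,
\[
N^{-p}\ln\Pm(\|Z\|_{\rm inj}\le\theta w)\to-\h(\theta),
\qquad\text{and}\qquad w\,\vol(\mathscr B)^{1/N^p}\to\sqrt{2\pi e}.
\]
\end{corollary}

\subsection{Limitations of Gaussian Tilting}

\paragraph{Too many constraints.}
Take $p=2$ in Example~II. All hypotheses of Theorem~\ref{orbit} hold except (b), because $L$ is now of order $\sqrt d$. We have $w/\sqrt N\to2$, and Saint Raymond (1984) proved that $\sqrt N\vol(\mathscr B)^{1/d}\to\frac12(2\pi e^{3/2})^{1/2}$. On $\theta w\mathscr B$ we have $\|x\|^2\le N\theta^2w^2$. Therefore
\[
\liminf\frac1d\ln\Pm(\|Z\|_{\rm inj}\le\theta w)\ge\ln\theta+\tfrac34-2\theta^2,
\]
which exceeds $-\h(\theta)$ when $\theta^2<1/6$. Condition (b) thus cannot be relaxed to $L=O(\sqrt d)$. It is sharp up to its logarithmic factor.

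\paragraph{Too few constraints.}
For $m$ unit rows, $a=a'$ with probability at least $1/m$. Condition (c) of Theorem~\ref{orbit} therefore fails when $m$ is polynomial in $d$. For nearly orthogonal rows the same rate function survives, but with a different critical level. This level is familiar from the negative perceptron with random rows (Montanari, Zhong and Zhou, 2024).

\begin{proposition}[Incoherent Tight Frames]\label{frames}
Let $\|a_j\|=1$ and $\sum_ja_ja_j^\top=(m/d)I$. Suppose that $d\to\infty$, $\Lambda=\ln(m/d)\to\infty$ and $\Lambda\max_{i\ne j}|a_i^\top a_j|\to0$. Then, for each fixed $0<\theta<1$,
\[
\frac1d\ln\Pm\Big(\max_j|a_j^\top Z|\le\theta\sqrt{2\Lambda}\Big)\to-\h(\theta).
\]
\end{proposition}

By Slepian's inequality and a union bound, the expected maximum here is asymptotic to $\sqrt{2\ln m}$. So \eqref{headline} is false for these frames when $m$ is a fixed power of $d$.

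\subsection{Lower Tails of Mixed \texorpdfstring{$p$}{p}-Spin Models}

In our last application the optimal covariance is not a multiple of the identity. Fix integers $1\le p_1<\dots<p_k$ and coefficients $\gamma_1,\dots,\gamma_k>0$. Put $d_j=\binom N{p_j}$, and for $\sigma\in\{\pm1\}^N$ let
\[
H_N(\sigma)=\sum_{j=1}^k\gamma_j\sqrt{\frac N{d_j}}\sum_{|E|=p_j}Z_E\,\sigma_E,\qquad\sigma_E=\prod_{v\in E}\sigma_v .
\]
Here $E$ runs over subsets of $\{1,\dots,N\}$, and the $Z_E$ are independent standard normals. For $0<b\le\infty$ define
\[
\mathcal F_N=\frac1{bN}\ln\Big(2^{-N}\sum_\sigma e^{bH_N(\sigma)}\Big),
\]
to be read as $\max_\sigma H_N(\sigma)/N$ when $b=\infty$.

The limit $\mathcal P(\gamma_1,\dots,\gamma_k)=\lim\Em\mathcal F_N$ exists and is given by the Parisi formula (Panchenko, 2014). Our omission of diagonal terms changes the covariance of $H_N$ by $O(1)$ and does not affect the limit. The case $b=\infty$ follows because $\mathcal F_N$ at finite $b$ is within $(\ln2)/b$ of its value at $b=\infty$. Put
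\[
x_i=\mathcal P(0,\dots,0,\gamma_i,\dots,\gamma_k),\qquad x_{k+1}=0 .
\]

\begin{theorem}[Exact Lower Tail]\label{spin}
Let $0<b\le\infty$, let $p_i\ge3$, and let $x_{i+1}<x<x_i$. There is a unique $\theta\in(0,1)$ with $\mathcal P(0,\dots,0,\theta\gamma_i,\gamma_{i+1},\dots,\gamma_k)=x$, and
\[
\lim_{N\to\infty}N^{-p_i}\ln\Pm(\mathcal F_N\le x)=-\frac{\h(\theta)}{p_i!}.
\]
\end{theorem}

In these ranges an optimal strategy is to switch off the interactions of lower order, shrink one interaction uniformly, and leave the others alone. For the ground state of a pure model with $p\ge3$, the theorem covers every level $0<x<x_1$, and $\theta=x/x_1$.

\section*{Concluding Remarks}

For many delocalized constraints, a saddle point over normal laws determines $\ln\ell$ to first order as the dimension grows, provided that the covariance is tilted too. Some restriction on the constraints is necessary, as matrices and incoherent frames show. We have not obtained an exact rate for arbitrary constraints, and in particular none for the general case $m\le d$. The boundary case $\ln m\asymp\sqrt d$, which contains the Sherrington--Kirkpatrick model, is also outside our results. The matrix example suggests that it requires nonlinear changes of measure.

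\appendix
\section{Appendix}

\subsection{Proofs of Lemmas~\ref{lower} and~\ref{dual}}

Let $g_1$ and $g_0$ be $g$ conditioned on $\sC$ and on its complement. Splitting the integral that defines $D$ gives
\[
D(\mu,S)=p\,\KL(g_1\|\phi)+(1-p)\KL(g_0\|\phi)+p\ln p+(1-p)\ln(1-p).
\]
Hence $\KL(g_1\|\phi)\le B$. Now $0\le\KL(g_1\|f)=\KL(g_1\|\phi)+\ln\ell$, and $\KL(g_1\|g)=\ln(1/p)$. Applying \eqref{T2} with $P=f$ and with $P=g$, and then the triangle inequality, proves Lemma~\ref{lower}.

For Lemma~\ref{dual}, put $\mathcal Z=\Em e^{-V(Z)}$, which we may assume positive. Let $W$ have density $e^{-V}\phi/\mathcal Z$. Since $V$ has an affine minorant, $\mathcal Z$, $\Em\|W\|^2$ and $\Em|V(W)|$ are finite. By \eqref{T2} we can couple $S^{-1}W$ with $Z$ so that
\[
\tfrac12\Em\|S^{-1}W-Z\|^2\le\Em\big[-V(W)-\tfrac12\|W\|^2+\tfrac12\|S^{-1}W\|^2\big]-\ln\mathcal Z+\ln\det S,
\]
the right side being the relative entropy of $S^{-1}W$ with respect to $\phi$. Expanding the square yields
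\[
\ln\mathcal Z\le\Em\big[W^\top S^{-1}Z-V(W)-\tfrac12\|W\|^2\big]+\ln\det S-\tfrac d2 .
\]
Finally, use $V(W)\ge\tau(Z)^\top W-c(Z)$ and $W^\top y-\frac12\|W\|^2\le\frac12\|y\|^2$. \done

\subsection{Proof of Lemma~\ref{soft}}

The objective is strictly convex. Since $F$ is Lipschitz, the objective tends to infinity at infinity and as $S$ becomes singular. It therefore has a unique minimizer. It depends on $S$ only through $\Sigma=S^2$, and its gradient in $\Sigma$ is
\[
\tfrac12(I-\Sigma^{-1})+\tfrac12\omega\varrho^2\,\Em\nabla^2F(\mu+\varrho SZ).
\]
Setting this and the gradient in $\mu$ to zero gives \eqref{station}. Since $\nabla^2F\succeq0$, we have $\hat S\preceq I$. \done

\subsection{Proof of Proposition~\ref{key}}

We drop the hats. Put $t(z)=\nabla F(\mu+\varrho Sz)$. This map has bounded derivatives of all orders, and $\|t\|\le1$. Let $t=\sum_{q\ge0}t_q$ be its orthogonal decomposition by Hermite degree. Gaussian integration by parts gives
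\begin{equation}\label{hermite}
\Em\|t_q(Z)\|^2=\frac1{q!}\,\|\Em\nabla^qt(Z)\|_F^2,
\end{equation}
where $\|\cdot\|_F^2$ is the sum of the squared entries of a tensor. By \eqref{station},
\begin{equation}\label{lowmodes}
\omega t_0=-\mu,\qquad\omega\varrho\,t_1(z)=\omega\varrho^2\,\Em[\nabla^2F(X)]Sz=(S^{-1}-S)z .
\end{equation}

\paragraph{The multipliers.}
Let $Z'=\varrho Z+\sqrt{1-\varrho^2}\,Z''$, where $Z''$ is an independent copy of $Z$, and let $X'=\mu+\varrho SZ'$. Convexity gives $F(x)\ge F(X')+t(Z')^\top(x-X')$ for all $x$. Taking expectations given $Z=z$, we see that Lemma~\ref{dual} applies to $V=\omega F$ with
\[
\tau(z)=\omega\,\Em[t(Z')\mid Z=z],\qquad c(z)=\omega\,\Em[t(Z')^\top X'-F(X')\mid Z=z].
\]
Mehler's formula gives $\tau=\omega\sum_q\varrho^qt_q$. By \eqref{lowmodes} and orthogonality,
\begin{align*}
\Em c(Z)&=-\|\mu\|^2+d-\tr S^2-\omega\,\Em F(X),\\
\Em\|S^{-1}Z-\tau(Z)\|^2&=\|\mu\|^2+\tr S^2+\omega^2\sum_{q\ge2}\varrho^{2q}\,\Em\|t_q\|^2 .
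\end{align*}
Lemma~\ref{dual} now yields
\[
\ln\Em e^{-\omega F(Z)}\le-D(\mu,S)-\omega\,\Em F(X)+\frac{\omega^2}2\sum_{q\ge2}\varrho^{2q}\,\Em\|t_q\|^2 .
\]
The terms with $q>Q$ sum to at most $\varrho^{2Q}\Em\|t\|^2\le e^{-2\eps Q}$. It remains to show that
\begin{equation}\label{replica}
\Em\|t_q\|^2\le(4\beta^2)^q\,q!\,\chi_{q+1}^{q+1}.
\end{equation}

\paragraph{The replica bound.}
The tensor $\nabla^{q+1}F(x)$ is $\beta^q$ times the cumulant tensor of order $q+1$ of $a$ under $p_x$. Let $\mathcal S$ be a partition of $\{0,\dots,q\}$. Given $X$, draw one vector from $p_X$ for each block, independently. Let $v_i$ be the vector attached to the block containing $i$, and put
\[
T_{\mathcal S}=\Em[v_0\otimes Sv_1\otimes\dots\otimes Sv_q],
\]
where the expectation includes $X$. The formula for cumulants in terms of moments reads
\[
\Em\nabla^qt(Z)=(\varrho\beta)^q\sum_{\mathcal S}(-1)^{|\mathcal S|-1}(|\mathcal S|-1)!\;T_{\mathcal S}.
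\]
Let $(v_0',\dots,v_q')$ be an independent copy of the whole family $(v_0,\dots,v_q)$, built on its own copy of $X$. Every pair $(v_i,v_i')$ has law $\pi\otimes\pi$. H\"older's inequality therefore gives
\[
\|T_{\mathcal S}\|_F^2=\Em\Big[v_0^\top v_0'\prod_{i=1}^qv_i^\top S^2v_i'\Big]\le\chi_{q+1}^{q+1}.
\]
The sum $\sum_{\mathcal S}(|\mathcal S|-1)!$ counts the ordered partitions whose first block contains $0$. Each of them can be obtained by writing $0$, then $1,\dots,q$ in some order, and cutting at some of the $q$ gaps. The sum is thus at most $2^qq!$, and
\[
\|\Em\nabla^qt(Z)\|_F^2\le(4\beta^2)^q\,q!^2\,\chi_{q+1}^{q+1}.
\]
Together with \eqref{hermite}, this proves \eqref{replica}. \done

\subsection{Proof of Lemma~\ref{small}}

Take $Q=\lceil\eps^{-1}\ln n\rceil$, so that $e^{-2\eps Q}\le n^{-2}$ and eventually $Q+1\le(\ln n)^2$. Put $y=4K\beta^2n^{-1/2}$. By \eqref{deloc}, the $q$th term in \eqref{remainder} is at most
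\[
b_q=Kn^{-1/2}y^q\,q!\,(q+1)^{\alpha(q+1)}.
\]
For $q\le Q$ we have $b_{q+1}/b_q\le e^\alpha y(Q+2)^{1+\alpha}$, which tends to zero. Hence, eventually, $R\le n^{-2}+2b_2=O(L^2n^{-3/2})$. \done

\subsection{Proof of Theorem~\ref{finite}}

If $(\mu,S)$ attains $\J(-\delta)$, then $z\mapsto M(\mu+Sz)$ is $1$-Lipschitz with mean at most $-\delta$. Lemma~\ref{lower} applies with $p\ge1-e^{-\delta^2/2}$ and gives the right inequality.

For the left one, note that $F\ge M-L/\beta$ and
\[
M(\hat\mu+\hat SZ)\le M(X)+\eps\max_ja_j^\top\hat SZ .
\]
The last maximum has mean at most $\sqrt{2L}$. Thus $\Em F(X)\ge\Em M(\hat\mu+\hat SZ)-\delta$. By \eqref{chernoff}, Proposition~\ref{key} and \eqref{saddle},
\[
\ln\ell\le-\J(\delta)+\tfrac12\omega_\delta^2R .
\]
Convexity gives $0\le\omega_\delta\le(\J(0)-\J(\delta))/\delta\le\J(0)/\delta$. \done

\subsection{Proof of Theorem~\ref{exact}}

Fix $\eps<\min(1,c/3)$, so that $\delta\to\infty$. Convexity and (a) give
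\[
0\le\J(0)-\J(\delta)\le\J(-\delta)-\J(0)\le(3C\eps/c)\,\J(0).
\]
By Lemma~\ref{small},
\[
\J(0)^2R/\delta^2=O\big(\J(0)^2Ln^{-3/2}\big)=O\big(\J(0)L/\sqrt n\big)=o(\J(0)).
\]
Theorem~\ref{finite} now proves the first assertion, on letting $\eps\downarrow0$ after passing to the limit.

For the second, let $(\mu,S)$ attain $\J(-\delta)$, and put $g=\Nor(\mu,S^2)$. Lemma~\ref{lower} gives $W_2^2(f,g)\le(O(\eps)+o(1))\J(0)$. The pair $(\mu,S)$ is feasible for $\J(0)$, so strong convexity of $D$ gives
\[
W_2^2\big(g,\Nor(\mu^*,S^{*2})\big)\le\|\mu-\mu^*\|^2+\|S-S^*\|_F^2\le2(\J(-\delta)-\J(0)).
\]
Apply the triangle inequality and let $\eps\downarrow0$. \done

\subsection{Proof of Theorem~\ref{orbit}}

Let $\sC=\{M_0\le\theta w\}$. For fixed $s<\theta$, concentration and $w\to\infty$ show that $\Nor(0,s^2I)$ gives $\sC$ a probability tending to one. Applying Lemma~\ref{lower} and letting $s\uparrow\theta$, we obtain $\liminf d^{-1}\ln\ell\ge-\h(\theta)$.

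For the upper bound, fix $\eps\le\frac12$. Define $F$ with $a\sim\nu_0$ and $u=\theta w$, and choose
\[
\beta=\frac{L\ln(1/\eps)}{\eps w}=O(\sqrt L),\qquad\omega=\frac{d(\theta^{-1}-\theta)}w=O(d/\sqrt L).
\]
Condition (a) with $\eta=\eps$ gives $F\ge(1-\eps)M_0-\eps w-\theta w$.

By uniqueness, the soft tilt is invariant under the group. Irreducibility forces $\hat\mu=0$. The eigenspaces of $\hat S$ are invariant as well, so $\hat S=sI$ with $s\le1$. The law $\pi$ is then invariant, and hence equals $\nu_0$. Thus (c) implies \eqref{deloc} with $n=d$, and Lemma~\ref{small} gives $\omega^2R=O(L\sqrt d)=o(d)$.

Since $\Em F(X)\ge(s-\theta-3\eps)w$, Proposition~\ref{key} yields
\[
d^{-1}\ln\ell\le-\h(s)-(\theta^{-1}-\theta)(s-\theta-3\eps)+o(1)\le-\h(\theta)+3\eps/\theta+o(1).
\]
The last step uses the convexity of $\h$ and $\h'(\theta)=\theta-\theta^{-1}$. Now let $\eps\downarrow0$.

Finally, Lemma~\ref{lower} with $g=\Nor(0,s^2I)$ and fixed $s<\theta$ gives
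\[
\limsup d^{-1/2}W_2\big(f,\Nor(0,\theta^2I)\big)\le\sqrt{2(\h(s)-\h(\theta))}+\theta-s,
\]
which tends to zero as $s\uparrow\theta$. \done

\subsection{Proof of Corollary~\ref{tensor}}

The unit rank-one tensors form an orbit of $O(N)^p$, which acts irreducibly. The inner product of two uniform unit vectors in $\R^N$ has $L^r$ norm at most $\sqrt{r/N}$. Hence (c) of Theorem~\ref{orbit} holds with $\alpha=p/2$.

By multilinearity, moving each factor of a maximizer by at most $\eta/p$ loses at most the fraction $\eta$ of the injective norm. A spherical cap of radius $\eta/p$ has measure at least $(\eta/(3p))^N$. So the second part of (a) holds with $L=pN\log_2(6p)$. Also, $w$ has order $\sqrt N$: the lower bound comes from a single fibre, and the upper bound from a net of size $e^{O(N)}$. Condition (b) holds because $p\ge3$. This proves the first limit.

Each of the $N^{p-1}$ fibres of a tensor $x$ in a given direction has length at most $\|x\|_{\rm inj}$. Hence $\|x\|^2\le C_p\theta^2d$ on $\theta w\mathscr B$, and
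\[
d^{-1}\ln\Pm(Z\in\theta w\mathscr B)=\ln\big(\theta w\vol(\mathscr B)^{1/d}/\sqrt{2\pi}\big)+O(\theta^2)
\]
uniformly in $N$. Compare this with the first limit and let $\theta\downarrow0$. \done

\subsection{Proof of Proposition~\ref{frames}}

Write $\sC$ for the event and put $g=\Nor(0,\theta^2I)$. By the inequality of \v Sid\'ak (1967), $g(\sC)$ is at least the product of the probabilities of the $m$ slabs. Thus
\[
g(\sC)\ge\exp\big(-O(me^{-\Lambda}/\sqrt\Lambda)\big)=e^{-o(d)}.
\]
For fixed $\eps$, the set $\{\|x\|^2\le(1-\eps)\theta^2d\}$ has $g$-probability at most $e^{-\eps^2d/4}$. Outside it, $\phi/g\ge\theta^de^{(1-\eps)(1-\theta^2)d/2}$. Letting $\eps\downarrow0$ gives the lower bound on $\ell$.

For the upper bound, put $\varrho=1-\eps$ and $y=\varrho\sqrt{2\Lambda}$. Let $\psi$ be the density of $\Nor(y,\eps)$ with respect to $\Nor(0,1)$. Its Hermite expansion begins $\psi(\xi)=1+y\xi+\cdots$. For standard normals $\xi,\xi'$ with correlation $r$, a Gaussian integration gives
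\[
\Psi(r):=\Em\psi(\xi)\psi(\xi')=(1-\varrho^2r^2)^{-1/2}\exp\Big(\frac{y^2r}{1+\varrho r}\Big).
\]
Let $a,a'$ be independent and uniform on $\{\pm a_j\}$, and let $\omega=d(\theta^{-1}-\theta)/y$. Apply Lemma~\ref{dual} with $S=\theta I$, with $V=0$ on $\sC$ and $V=\infty$ elsewhere, and with
\[
\tau(z)=\omega\,\Em_a[a\,\psi(a^\top z)],\qquad c(z)=\omega\theta\sqrt{2\Lambda}\;\Em_a\psi(a^\top z).
\]
The affine part of $\tau$ is $(\theta^{-1}-\theta)z$. With $r=a^\top a'$, the rest has second moment
\[
\omega^2\,\Em\big[r(\Psi(r)-1-y^2r)\big].
\]
If $a'\ne\pm a$, then $y^2|r|=o(1)$ uniformly, and the bracket is $o(y^2r^2)$. Since $\Em r^2=1/d$, these pairs contribute $o(d)$. If $a'=\pm a$, the bracket is at most $O(e^{y^2/(1+\varrho)})=O(e^{\varrho\Lambda})$. These pairs contribute at most $O(\omega^2e^{\varrho\Lambda}/m)=o(d)$. Therefore
\[
d^{-1}\ln\ell\le(1-\theta^2)/\varrho+\tfrac12\theta^2+\ln\theta-\tfrac12+o(1),
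\]
and the main term tends to $-\h(\theta)$ as $\eps\downarrow0$. \done

\subsection{Proof of Theorem~\ref{spin}}

As a function of $(\gamma_1,\dots,\gamma_k)$, the mean $\Em\mathcal F_N$ is convex, even in each coordinate, and Lipschitz with constant $\sqrt{2\ln2}$. So the convergence to $\mathcal P$ is locally uniform, and
\[
G(s)=\mathcal P(0,\dots,0,s\gamma_i,\gamma_{i+1},\dots,\gamma_k)
\]
is convex, continuous and nondecreasing on $[0,1]$. Since $G(0)<x<G(1)$, the root $\theta$ exists and is unique, and $G$ has a subgradient $\kappa>0$ at $\theta$. Put $n=d_i\sim N^{p_i}/p_i!$.

\paragraph{Lower bound.}
Fix $s<\theta$. Multiply the couplings of order $p_i$ by $s$, and those of lower order by a constant $\eta>0$ so small that the limiting mean of $\mathcal F_N$ remains below $x$. This tilt has $D=n\h(s)+o(n)$. As a function of the couplings, $\mathcal F_N$ is convex and $O(N^{-1/2})$-Lipschitz. Hence Lemma~\ref{lower} applies with $p\to1$. Now let $s\uparrow\theta$.

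\paragraph{Removing the lower orders.}
The function $\mathcal F_N$ is invariant under the maps $Z_E\mapsto\zeta_EZ_E$, for $\zeta\in\{\pm1\}^N$. Consider the conditional probability of $\{\mathcal F_N\le x\}$ given the couplings of order less than $p_i$. It is invariant under these maps, and it is log-concave by Pr\'ekopa's theorem. Every orbit averages to zero, so the conditional probability is largest when those couplings vanish. For the upper bound we may therefore assume $i=1$. By rescaling $b$ and $x$, we may also assume $\sum_j\gamma_j^2=1$.

\paragraph{Upper bound for finite $b$.}
Write $H_N(\sigma)=\sqrt N\,a_\sigma^\top Z$, where $\|a_\sigma\|=1$. Then $F=\sqrt N(\mathcal F_N-x)$ is the soft maximum with uniform $\nu$, $u=x\sqrt N$ and $\beta=b\sqrt N$. Fix $\eps$ and take $\omega=\lambda n/\sqrt N$, where $\lambda=-\h'(\theta)/\kappa>0$.

The soft tilt is invariant under sign changes and permutations of the spins. Distinct sets $E$ give distinct nontrivial characters $\zeta_E$. Hence $\hat\mu=0$ and $\hat S$ is diagonal, with a common entry $s_j\le1$ for the couplings of order $p_j$. The law $\pi$ is uniform. Moreover,
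\[
a_\sigma^\top\hat S^2a_{\sigma'}=\sum_j\frac{\gamma_j^2s_j^2}{d_j}\sum_{|E|=p_j}\sigma_E\sigma'_E .
\]
This is a polynomial of degree at most $p_k$ in the independent signs $\sigma_v\sigma'_v$, and for large $N$ its $L^2$ norm is at most $n^{-1/2}$. The same holds with $I$ in place of $\hat S$. Bonami's hypercontractive inequality gives $\chi_r\le r^{p_k/2}n^{-1/2}$.

Since $p_1\ge3$, Lemma~\ref{small} applies with $L=N$, and $\omega^2R=O(N\sqrt n)=o(n)$. Proposition~\ref{key} gives
\[
\frac1n\ln\Pm(\mathcal F_N\le x)\le-\min_{s\in(0,1]^k}\Big\{\sum_j\frac{d_j}n\h(s_j)+\lambda\big(\mathcal P(\varrho s_1\gamma_1,\dots,\varrho s_k\gamma_k)-x\big)\Big\}+o(1).
\]
For $j>1$ we have $d_j/n\to\infty$, while $\mathcal P$ is bounded on this set. So the minimizing $s_j$ tends to one. Letting $N\to\infty$ and then $\eps\downarrow0$, we obtain
\[
\limsup\frac1n\ln\Pm(\mathcal F_N\le x)\le-\min_{0<s\le1}\{\h(s)+\lambda(G(s)-x)\}=-\h(\theta).
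\]
The equality holds because the convex function in braces has zero as a subgradient at $\theta$.

\paragraph{Zero temperature.}
The value of $\mathcal F_N$ at $b=\infty$ dominates its value at any finite $b$. As $b\to\infty$, the functions $G$ converge uniformly to their counterpart at $b=\infty$. Their roots therefore exist for large $b$ and converge to $\theta$. Apply the preceding bound and let $b\to\infty$. \done

\end{document}
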